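# On the Minimax Rate of Regression with Long Memory Gaussian Data: a Spectral Criterion and Logarithmic Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider equispaced regression with stationary Gaussian errors of known law, whose covariance at lag $k$ is asymptotic to $C_0k^{-\alpha}$, $0<\alpha<1$. Over Hölder balls and Hall–Kerkyacharian–Picard classes of smoothness $s$, the integrated risk $n^{-2s\alpha/(2s+\alpha)}$ is attainable. We give a necessary and sufficient condition on the spectral measure for this to be the minimax rate. The condition holds for all such errors if and only if $\alpha>1/2$. For suitable errors, a nonlinear estimator gains a power of $\log n$ when $\alpha<1/2$, and a power of $\log\log n$ along a subsequence when $\alpha=1/2$. If $s>\alpha/2$, the largest possible power is $\alpha/(2s+\alpha)$ in both cases. For estimation at the midpoint over a ball of $B^s_{p,\infty}$ with $s\ge1/p+\alpha/2$, the covariance decay determines the minimax exponent if and only if $\alpha p\ge1$. When it does not, we find the supremum of the possible exponents.

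**Short title:** Minimax Rates with Long Memory Data

**Mathematics Subject Classification:** Primary: 62G08; Secondary: 62C20, 62M15

**Keywords:** Long range dependence; minimax lower bound; nonlinear estimation; sampled data model; spectral measure

## 1 Introduction

Li and Xiao (2007) studied the regression model

$$Y_j=g(j/n)+\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$

with stationary Gaussian errors whose covariance satisfies $r(k)\sim C_0k^{-\alpha}$. They made no other assumption on the dependence. For $\alpha<1$, their block thresholding estimator has integrated risk $O(n^{-2s\alpha/(2s+\alpha)})$ over the classes of irregular functions introduced by Hall, Kerkyacharian and Picard (1999). They worked with the sampled data because they doubted that conclusions drawn from a limiting sequence model always carry over to (1.1). They also raised the question of local optimality.

The same doubt applies to the lower bounds on which the optimality of this rate rests. Hall and Hart (1990) proved a lower bound for a class of Gaussian autoregressions. Wang (1996), Johnstone and Silverman (1997) and Johnstone (1999) worked with limiting fractional noise models. Schmidt-Hieber (2014) justified the passage to the limit for exact fractional Gaussian noise and certain Sobolev balls. The results of Caron, Dedecker and Michel (2021) and Caron Parte, Dedecker and Michel (2026) need only a covariance condition, but they are upper bounds. Covariance asymptotics do not force the spectral density to behave like a power at the origin (Gubner 2005; Pipiras and Taqqu 2017). Hence these works do not say for which long memory errors the long memory rate is minimax.

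In this paper we answer that question. For $\alpha<1$, the rate fails to be minimax exactly when, along a subsequence, almost all of the spectral mass at the critical frequencies lies in a vanishing proportion of the frequency cells of length $1/n$. We also determine how large the failure can be. For $s>\alpha/2$, the smallest possible order of the minimax risk, divided by the rate of Li and Xiao, is as follows.

| Memory parameter | Smallest possible ratio | Attained |
|---|---|---|
| $1/2<\alpha\le1$ | $1$ | by every error law |
| $\alpha=1/2$ | $(\log\log n)^{-\alpha/(2s+\alpha)}$ | by some error law, along a subsequence |
| $0<\alpha<1/2$ | $(\log n)^{-\alpha/(2s+\alpha)}$ | by some error law, for all large $n$ |

Linear estimators never share in this gain.

For local estimation the discrepancy is polynomial, and it occurs for every $\alpha<1$. Over a ball of $B^s_{p,\infty}$, fractional Gaussian noise leads to the effective smoothness $s-1/p$. If $\alpha p<1$ and $s\ge1/p+\alpha/2$, other errors with the same covariance asymptotics raise it arbitrarily close to $s-\alpha$, and no such errors raise it further.

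Section 2 defines the function classes, the spectral condition and the estimator. Section 3 states the results, which are proved in Sections 4 and 5.

## 2 Notations and Estimators

As in Li and Xiao (2007), $n$ runs through the powers of two. The errors form a centered stationary Gaussian sequence with symmetric spectral measure $\mu$, and

$$r(k)=E\varepsilon_0\varepsilon_k=\int_{[-\pi,\pi]}e^{\mathrm ik\lambda}\mu(d\lambda)\sim C_0k^{-\alpha}\quad(k\to\infty),\tag{2.1}$$

where $C_0>0$ and $0<\alpha\le1$. Positive constants $c,C$ may depend on the error law and on the function class, but not on $n$ or $g$. Bounds are asserted for large $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2[0,1]$.

**Definition 2.1** (Hall, Kerkyacharian and Picard 1999). *Let $N$ be an integer, $0\le s_1<s<N$, $0\le\gamma<(2s_1+1)/(2s+1)$ and $C_1,C_2,C_3>0$. A measurable function $g$ on $[0,1]$ belongs to $\mathcal H$ if, for each $i\ge0$, there is a set $S_i$ of at most $C_32^{i\gamma}$ integers with the following property. For $0\le t<2^i$, some polynomial of degree less than $N$ agrees with $g$ at $t2^{-i}$ and approximates it on $[t2^{-i},(t+1)2^{-i}]$ within $C_12^{-is_1}$ if $t\in S_i$, and within $C_22^{-is}$ otherwise.*

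Put $\bar s=\lceil s\rceil-1$. The Hölder ball $\Lambda^s(B)$ consists of the functions with $\|g^{(l)}\|_\infty\le B$ for $l\le\bar s$ and $|g^{(\bar s)}(x)-g^{(\bar s)}(y)|\le B|x-y|^{s-\bar s}$. Fix any class $\mathcal F$ with $\Lambda^s(B)\subset\mathcal F\subset\mathcal H$ for some $B>0$. By Taylor's formula, this covers $\mathcal H$ itself and every Hölder ball. The minimax risk for the given error law is

$$R_n=\inf_{\hat g}\sup_{g\in\mathcal F}E\|\hat g-g\|_2^2.$$

Let $e(t)=2t\alpha/(2t+\alpha)$, and put

$$\rho_n=n^{-e(s)},\qquad v(m)=m^{-\alpha}\qquad\text{if }\alpha<1,$$

$$\rho_n=(n^{-1}\log n)^{e(s)},\qquad v(m)=m^{-1}(1+\log m)\qquad\text{if }\alpha=1.$$

Thus $\rho_n$ is the rate of Li and Xiao. The critical resolution is $K_n=\rho_n^{-1/(2s)}$ and the critical frequency is $\lambda_n=K_n/n$. We have $v(n/K_n)\asymp\rho_n$, and $\lambda_n^\alpha=\rho_n$ if $\alpha<1$.

**Definition 2.2** *A cell is an interval $[k/n,(k+1)/n)$ with $k\in\mathbb Z$. For $\alpha<1$ and $M\ge1$, the measure $\mu$ is $M$-thin at $n$ if there is a union $\Gamma$ of at most $K_n/M$ cells such that*

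$$\mu\big([-M\lambda_n,M\lambda_n]\setminus\Gamma\big)\le\rho_n/M.$$

Our estimator uses a discrete form of the multiwavelets of Alpert (1993). Let $\langle f,g\rangle_n=n^{-1}\sum_jf(j/n)g(j/n)$, and identify vectors in $\mathbb R^n$ with functions on the design. Let $\mathcal V_i$ be the space of functions that are polynomials of degree less than $N$ on each interval $(t2^{-i},(t+1)2^{-i}]$. Let $J$ be the largest integer with $n2^{-J}\ge N$.

For $i<J$, the complement of $\mathcal V_i$ in $\mathcal V_{i+1}$ has a $\langle\cdot,\cdot\rangle_n$-orthonormal basis $\{\psi_{ilt}:1\le l\le N,\ 0\le t<2^i\}$, with $\psi_{ilt}$ supported on the $t$-th interval. For a given pair $(i,l)$ write

$$K=2^i,\qquad Ax=(\langle x,\psi_{ilt}\rangle_n)_t\in\mathbb R^K,\qquad y=AY=\theta+X,$$

where $\theta=Ag$ and $X=A\varepsilon$. With the constant $C_4$ of Lemma 4.2 below, put

$$\tau^2=C_4K^{-1}v(n/K),\qquad\delta=C_4K^{-s-1/2}.$$

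Suppose that $\mu$ is $M$-thin at $n$, with $M$ large. Set

$$L=\log M,\qquad K_\pm=K_nL^{\pm1/(2s+\alpha)},\qquad\eta=M^{-(1-\gamma)/4}.$$

Let $\mathcal E\subset\mathbb R^n$ be spanned by the vectors $(j^u\cos(kj/n))_j$ and $(j^u\sin(kj/n))_j$, where $0\le u<\lceil M^{1/2}\rceil$ and $k$ indexes the cells of $\Gamma$. Let $P$ be the orthogonal projection of $\mathbb R^K$ onto $A\mathcal E$, and let $Q=I-P$.

The estimator $\hat g\in\mathcal V_J$ retains the projection of the data on $\mathcal V_0$. Its other coefficients are defined as follows.

1. If $K\le K_-$, take $\hat\theta=y$.
2. If $K_-<K\le K_+$, let $\Theta$ be the set of $z\in\mathbb R^K$ with $|z_t|>\delta$ for at most $\eta K$ indices $t$, and take

$$\hat\theta\in\arg\min_{z\in\Theta}\big\{|y-z|^2+\eta^{-1/2}|Q(y-z)|^2\big\}.\tag{2.2}$$

3. If $K>K_+$, take $\hat\theta_t=y_tI(|y_t|>8\tau\sqrt{\log n})$.

Since $\Theta$ is a finite union of closed convex sets, (2.2) has a measurable solution. Taking $L=1$ removes step 2. The resulting *plain estimator* needs no thinness and is defined for all $\alpha\le1$.

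## 3 Main results and discussions

Put $\Psi(L)=L^{-\min(\alpha,2s)/(2s+\alpha)}$ if $2s\ne\alpha$, and $\Psi(L)=L^{-1/2}\log L$ if $2s=\alpha$. The first theorem characterizes the error laws for which $\rho_n$ is the minimax rate.

**Theorem 3.1** *Assume (2.1) with $0<\alpha<1$.*

*(i) There are constants $M_0$ and $C$ such that, if $\mu$ is $M$-thin at $n$ and $M\ge M_0$, then*

$$R_n\le\sup_{g\in\mathcal H}E\|\hat g-g\|_2^2\le C\rho_n\Psi(\log M).$$

*Here $M$ may depend on $n$.*

*(ii) For each $M\ge1$ there is $c_M>0$ such that $R_n\ge c_M\rho_n$ for all large $n$ at which $\mu$ is not $M$-thin.*

*Moreover, $R_n\asymp\rho_n$ if and only if there is an $M$ for which $\mu$ is $M$-thin at only finitely many $n$.*

The second theorem describes what the covariance condition alone implies. Let $\ell_n$ equal $1$, $\log\log n$ or $\log n$ according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$.

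**Theorem 3.2** *(i) For every error law satisfying (2.1), with $0<\alpha\le1$,*

$$c\,\rho_n\,\ell_n^{-\alpha/(2s+\alpha)}\le R_n\le C\rho_n.\tag{3.1}$$

*(ii) If $\alpha<1/2$, there is an error law, depending only on $\alpha,C_0,N$, for which $R_n\le C\rho_n\Psi(\log n)$ for all large $n$. Its spectral density is at least $1$ and is infinitely differentiable away from the origin. Its covariance is $C_0k^{-\alpha}+O(k^{-\alpha-c})$.*

*(iii) If $\alpha=1/2$, there is an error law satisfying (2.1), depending on $s$ and with spectral density at least $1$, for which $R_n\le C\rho_n\Psi(\log\log n)$ for infinitely many $n$.*

*Thus, for every $s$, the rate $\rho_n$ is minimax for all laws satisfying (2.1) if and only if $\alpha>1/2$. For $s>\alpha/2$, the lower bound in (3.1) cannot be improved.*

For local estimation, let $1\le p\le\infty$ and $s>1/p$. Let $\mathcal B$ consist of the restrictions to $[0,1]$ of the continuous functions in a centered ball of $B^s_{p,\infty}(\mathbb R)$. Put

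$$R_n^0=\inf_{\hat g}\sup_{g\in\mathcal B}E\big(\hat g-g(1/2)\big)^2.$$

**Theorem 3.3** *Let $0<\alpha<1$.*

*(i) For every error law satisfying (2.1),*

$$c\,n^{-e(s-\min(\alpha,1/p))}\le R_n^0\le C\,n^{-e(s-1/p)},$$

*where the lower bound is to be multiplied by $(\log n)^{-2/p}$ if $\alpha p=1$. The upper bound is the exact order if $\mu(d\lambda)\ge c|\lambda|^{\alpha-1}d\lambda$ near the origin.*

*(ii) Suppose that $\alpha p<1$ and $s\ge1/p+\alpha/2$. For every $\epsilon>0$ there is an error law satisfying (2.1), with spectral density positive and infinitely differentiable away from the origin, such that $R_n^0\le Cn^{-e(s-\alpha)+\epsilon}$ for all large $n$.*

**Remark 3.1** Suppose that $\mu(d\lambda)\ge c|\lambda|^{\alpha-1}d\lambda$ near the origin, as for fractional Gaussian noise. A union of $K_n/M$ cells has length $\lambda_n/M$. For $M\ge4$ it therefore misses mass at least $c\rho_n$ in $[\lambda_n/2,\lambda_n]$, and Theorem 3.1 gives $R_n\asymp\rho_n$. So $\rho_n$ remains the right rate for the least favorable error law, and the upper bound of Li and Xiao is unaffected. What fails for $\alpha\le1/2$ is its optimality for each law covered by their assumption.

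**Remark 3.2** Every affine estimator has maximal risk at least $c\rho_n$ over $\Lambda^s(B)$, for every law satisfying (2.1). This is proved after Lemma 4.3. By contrast, with independent Gaussian coordinates, linear rules are minimax up to a constant over hyperrectangles (Donoho, Liu and MacGibbon 1990).

The intuition behind (2.2) is as follows. Under thinness the noise lies near a subspace of small dimension, and two signals can be confused only if their difference lies near it too. The noise vectors in this subspace have peaks much higher than their root mean square. A Hölder condition limits peaks, whereas the loss measures the mean square.

**Remark 3.3** Several ingredients have precedents. Measures with small support and polynomial Fourier decay, the critical role of the exponent $1/2$, and their random construction are classical; see Salem (1951) and Kahane (1985). The logarithm in Lemma 4.4 is akin to the one in the volume estimates of Gluskin (1989). Restricting a Gaussian prior to the parameter set goes back to Pinsker (1980), although here that set may have exponentially small prior probability. The filter in Theorem 3.3(ii) samples random frequencies, as in Candès, Romberg and Tao (2006). Kotekal and Gao (2023) study the effect of strong correlation in a different problem, the estimation of sparse vectors.

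**Remark 3.4** Our estimators use $\mu$ and the parameters of the class, and we claim no adaptivity. When $s\le\alpha/2\le1/4$, Theorem 3.2 proves a logarithmic gain but does not determine its best order.

## 4 Proof of Theorem 3.1

We begin with four lemmas. Let $F_m(\lambda)=|m^{-1}\sum_{j=1}^me^{\mathrm ij\lambda}|^2$ and $\operatorname{sinc}x=\sin x/x$. Then $F_m(\lambda)\ge\operatorname{sinc}^2(m\lambda/2)$ for all $\lambda$. In particular, $F_m\ge1/2$ on $[-1/m,1/m]$. Also $F_m(\lambda)\le\pi^2(m\lambda)^{-2}$ for $|\lambda|\le\pi$.

**Lemma 4.1** *Assume (2.1). For $m\ge1$, $u\in\mathbb R$ and $0<x\le1$,*

$$m^{-1}\sum_k|r(k)|(1+|u-k|/m)^{-3}\le Cv(m)(1+|u|/m)^{-\alpha},\tag{4.1}$$

$$\mu([-x,x])\asymp v(1/x),\qquad\int_{|\lambda|>x}\lambda^{-2}\mu(d\lambda)\le Cx^{-2}v(1/x).\tag{4.2}$$

*If $\alpha<1$, the upper bounds in (4.2) hold for all $x>0$.*

*Proof.* The sum of $|r(k)|$ over $jm\le k<(j+1)m$ is at most $Cmv(m)(1+|j|)^{-\alpha}$. Summation over $j$ gives (4.1).

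By (2.1), $\int F_m\,d\mu=m^{-2}\sum_{j,j'\le m}r(j-j')\asymp v(m)$ for large $m$. This gives the upper bound on $\mu([-x,x])$. Since $v(m/b)\le bv(m)$ for $1\le b\le m$, summation over dyadic shells gives the second bound in (4.2).

Now take $m=\lceil b/x\rceil$ with $b$ a large constant. Then

$$\mu([-x,x])\ge\int F_m\,d\mu-\int_{|\lambda|>x}F_m\,d\mu\ge\big\{c(mx)^{-1}-C(mx)^{-2}\big\}v(1/x)\ge cv(1/x).$$

The last assertion holds because $\mu$ is finite. ∎

**Lemma 4.2** *For a suitable $C_4$, every $g\in\mathcal H$ and every $(i,l)$,*

$$|EX_tX_u|\le\tau^2(1+|t-u|)^{-\alpha},\qquad|\theta_t|\le\delta\ \ (t\notin S_i),\qquad|\theta_t|\le CK^{-s_1-1/2}\ \ (t\in S_i).$$

*If $\bar g$ is the empirical projection of $g$ on $\mathcal V_J$, then for every $f\in\mathcal V_J$,*

$$\|f-g\|_2^2\le C\|f-\bar g\|_n^2+C(n^{-2s}+n^{\gamma-1-2s_1}).\tag{4.3}$$

*Proof.* On polynomials of degree less than $N$, the empirical norm at $m\ge N$ equispaced points of $[0,1]$ is equivalent to any fixed norm, uniformly in $m$. Indeed, the Gram matrices are positive definite and converge to a positive definite limit.

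Hence the supremum and the total variation of $\psi_{ilt}$ are at most $CK^{1/2}$. The covariance bound follows from (4.1) with $m=n/K$. The bounds on $\theta_t$ follow by subtracting the local polynomial, to which $\psi_{ilt}$ is orthogonal.

Let $g_J\in\mathcal V_J$ be the approximation given by Definition 2.1. Both $\|g-g_J\|_2^2$ and $\|g-g_J\|_n^2$ are at most $C(n^{-2s}+n^{\gamma-1-2s_1})$. By the equivalence of norms,

$$\|f-g_J\|_2\le C\|f-g_J\|_n\le C\|f-\bar g\|_n+C\|g-g_J\|_n.$$

This proves (4.3). ∎

The next lemma supplies all our global lower bounds.

**Lemma 4.3** *Let $K\ge1$ be an integer. Let $\nu\le\mu$ be a symmetric measure on $[-K/n,K/n]$ of mass $w>0$. Define $D\ge1$ by*

$$w^2/D=\iint\operatorname{sinc}^2\big(n(\lambda-\lambda')/2\big)\,\nu(d\lambda)\,\nu(d\lambda').$$

*Then, with $c$ depending only on $s$ and $B$,*

$$R_n\ge c\min\Big\{w,\ \frac{K^{-2s}}{\log(2+K/D)}\Big\}.$$

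*Proof.* Scaling $\nu$ down does not change $D$. It therefore suffices to prove $R_n\ge cw$ when $w\le c_1K^{-2s}/\log(2+K/D)$, with $c_1$ small.

Let $W$ be a smooth centered Gaussian process with covariance $\int\cos(n\lambda(x-x'))\,\nu(d\lambda)$. Since $\nu\le\mu$, we may write $\varepsilon_j=W(j/n)+\varepsilon_j'$ with $\varepsilon'$ independent of $W$. As a prior for $g$, take a copy $G$ of $W$ that is independent of $(W,\varepsilon')$.

The covariance operator of $W$ on $L^2[0,1]$ has eigenvalues $a_k$ with $\sum a_k=w$ and $\sum a_k^2=w^2/D$. Hence $E\exp(-t\|W\|_2^2)\le\exp(-tw+t^2w^2/D)$ for $t>0$. Taking $t=D/(4w)$ gives $\Pr(\|W\|_2^2\le w/2)\le e^{-D/16}$.

The data depend only on $(G+W,\varepsilon')$. The process $(G-W)/2$ is independent of this pair and has the law of $W/\sqrt2$. By Anderson's (1955) inequality, a centered Gaussian measure gives no more mass to a shifted ball than to the centered one. Thus, for any estimator,

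$$\Pr(\|\hat g-G\|_2^2\le w/4)\le e^{-D/16}.\tag{4.4}$$

We next bound the prior probability of $\Lambda^s(B)$. Divide $[0,1]$ into $K$ equal intervals $I$, and put

$$Z_I=w^{-1/2}\max_{l\le\bar s+1}\ \sup_{x\in I}K^{-l}|G^{(l)}(x)|.$$

All derivatives of $w^{-1/2}G(\cdot/K)$ have variance at most one. Sobolev's inequality on a unit interval and Jensen's inequality give $E\exp(cZ_I^2)\le2$.

The Gaussian correlation inequality (Royen 2014) states that a centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. It applies to the events $\{Z_I\le u\}$ by finite-dimensional approximation. With $u^2=C\log(2+K/D)$ and $C$ large, it yields

$$\Pr(\max_IZ_I\le u)\ge(1-2e^{-cu^2})^K\ge e^{-D/32}.$$

On this event $G\in\Lambda^s(2u\sqrt wK^s)\subset\Lambda^s(B)$, provided that $c_1$ is small. Together with (4.4), this gives

$$\Pr\big(\|\hat g-G\|_2^2\le w/4\ \big|\ G\in\Lambda^s(B)\big)\le e^{-D/32}\le e^{-1/32}.$$

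Therefore $R_n\ge(1-e^{-1/32})w/4$. ∎

To verify Remark 3.2, let $\nu$ be a small constant multiple of the restriction of $\mu$ to $[-\lambda_n,\lambda_n]$, so that $w\asymp\rho_n$. Let $\xi$ have law $\nu/w$, and let $\phi$ be an independent uniform phase. The random function $\sqrt{2w}\cos(n\xi x+\phi)$ lies in $\Lambda^s(B)$ and has the same mean and covariance as $G$. An affine estimator has the same average risk under the two priors. Under the Gaussian prior, every estimator has average risk at least $E\|(G-W)/2\|_2^2=w/2$.

The source of the logarithmic gain is the following lemma. Its proof is given at the end of this section.

**Lemma 4.4** *Let $X\in\mathbb R^K$ be centered Gaussian with $|EX_tX_u|\le\tau^2(1+|t-u|)^{-\alpha}$, and let $0<\eta\le e^{-4}$. Let $P$ be an orthogonal projection and $Q=I-P$. Suppose that*

$$\operatorname{rank}P\le\eta K,\qquad E|QX|^2\le\eta K\tau^2.$$

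*If $y=\theta+X$ with $\theta\in\Theta$, then the estimator (2.2) satisfies*

$$E|\hat\theta-\theta|^2\le CK\Big\{\frac{\delta\tau}{\sqrt{\log(1/\eta)}}+\eta^{1/4}\tau^2\Big\},$$

*where $C$ depends only on $\alpha$.*

**Proof of part (i).** For large $M_0$ we have $M\le K_n$. Otherwise $\Gamma$ would be empty, and $\mu([-\lambda_n,\lambda_n])\le\rho_n/M$ would contradict (4.2). In particular, $L\le\log n$.

By (4.3) and orthogonality,

$$E\|\hat g-g\|_2^2\le C(T_1+T_2+T_3+T_4).$$

Here $T_1=n^{-2s}+n^{\gamma-1-2s_1}$. The terms $T_2,T_3,T_4$ are the total risks of steps 1, 2 and 3, with the $\mathcal V_0$ component included in $T_2$.

*Bound for $T_1$.* The restrictions on $\gamma$ and $s_1$ give

$$\frac{\alpha(2s_1+1-\gamma)}{2s_1+\alpha}>\frac{2s\alpha}{2s+1}\cdot\frac{2s_1+1}{2s_1+\alpha}\ge e(s).\tag{4.5}$$

Hence $2s_1+1-\gamma>e(s)$. Since also $2s>e(s)$, we get $T_1\le Cn^{-c}\rho_n$.

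*Bound for $T_2$.* By Lemma 4.2, and by (4.1) for the $\mathcal V_0$ component,

$$T_2\le C\sum_{K\le K_-}v(n/K)\le Cv(n/K_-)\le C\rho_nL^{-\alpha/(2s+\alpha)}.$$

Here and below, sums over $K$ run through powers of two.

*Bound for $T_3$.* For large $M$, the levels in step 2 satisfy $M^{-1/8}\le K/K_n\le M^{1/8}$, and hence $K\ge M^{7/8}$. It follows that

$$\operatorname{card}S_i\le C_3KM^{-7(1-\gamma)/8}\le\eta K,\qquad\operatorname{rank}P\le4K_nM^{-1/2}\le\eta K.$$

In particular, $\theta\in\Theta$.

Put $\mathbf e_\lambda=(e^{\mathrm ij\lambda})_{j\le n}$. Then $E|QX|^2=\int|QA\mathbf e_\lambda|^2\mu(d\lambda)$. We use three bounds on the integrand.

- For every $\lambda$, Bessel's inequality gives $|A\mathbf e_\lambda|\le1$.
- If $\lambda$ lies in a cell $[k/n,(k+1)/n)$ of $\Gamma$, Taylor expansion of $e^{\mathrm ij(\lambda-k/n)}$ puts $\mathbf e_\lambda$ within $1/\lceil M^{1/2}\rceil!$ of the complex span of $\mathcal E$, in the norm $\|\cdot\|_n$. Hence $|QA\mathbf e_\lambda|\le1/M$ for large $M$.
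- Summation by parts and the total variation bound on $\psi_{ilt}$ give $|A\mathbf e_\lambda|\le CK/(n|\lambda|)$.

Use the first two bounds for $|\lambda|\le M\lambda_n$ and the third elsewhere. Thinness and (4.2) give

$$E|QX|^2\le C\rho_n\big\{M^{-1}+M^{\alpha-2}+(K/K_n)^2M^{\alpha-2}\big\}\le C\rho_nM^{-3/4}.$$

Since $K\tau^2\ge c\rho_nM^{-1/8}$, this is at most $\eta K\tau^2$. Lemma 4.4 now yields

$$T_3\le C\rho_n\sum_{K_-<K\le K_+}\big\{L^{-1/2}(K/K_n)^{\alpha/2-s}+\eta^{1/4}(K/K_n)^\alpha\big\}\le C\rho_n\Psi(L).$$

Indeed, the first sum is dominated by $K_-$ if $2s>\alpha$ and by $K_+$ if $2s<\alpha$. It has $O(\log L)$ equal terms if $2s=\alpha$. The second sum is at most $C\eta^{1/4}L\le C/L$.

*Bound for $T_4$.* If $|X_t|\le4\tau\sqrt{\log n}$, the thresholding error is at most $C\min(|\theta_t|,\tau\sqrt{\log n})$. Otherwise it is at most $3|X_t|$. Hence

$$E(\hat\theta_t-\theta_t)^2\le C\min(\theta_t^2,\tau^2\log n)+C\tau^2n^{-4}.$$

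Lemma 4.2 then gives

$$T_4\le CK_+^{-2s}+Cn^{-3}+C\sum_{K>K_n}K^{\gamma-1}\min\big\{K^{-2s_1},(K/n)^\alpha\log^2n\big\}.$$

Split the sum at $K^*=n^{\alpha/(2s_1+\alpha)}$. Above $K^*$ use the first entry of the minimum. Below it use the second, which makes the terms monotone in $K$. The sum is at most

$$C\log^3n\,\big\{K_n^{\gamma-1}\rho_n+(K^*)^{\gamma-1-2s_1}\big\}\le Cn^{-c}\rho_n,$$

by (4.5). Therefore $T_4\le C\rho_n(L^{-2s/(2s+\alpha)}+n^{-c})$.

The four bounds prove (i). With $L=1$, the bounds for $T_1,T_2,T_4$ apply to the plain estimator for every $\alpha\le1$. Thus (2.1) always implies

$$R_n\le C\rho_n.\tag{4.6}$$

**Proof of part (ii).** Let $I=[-M\lambda_n,M\lambda_n]$. By (4.2), $\mu(I)\le C_5M^\alpha\rho_n$. Call a cell heavy if its intersection with $I$ has mass greater than $C_5M^{1+\alpha}\rho_n/K_n$. There are at most $K_n/M$ heavy cells.

Restrict $\mu$ to the part of $I$ outside these cells, and let $\nu$ be the average of this restriction and its reflection. Then $\nu\le\mu$. Its mass $w$ exceeds $\rho_n/M$, because $\mu$ is not $M$-thin.

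Every interval of length $1/n$ has $\nu$-mass at most $C_M\rho_n/K_n$. Since $\operatorname{sinc}^2x\le\min(1,x^{-2})$, we obtain $w^2/D\le C_Mw\rho_n/K_n$. Hence $D\ge c_MK_n$, and Lemma 4.3 with $K=\lceil MK_n\rceil$ proves (ii).

The last assertion of the theorem follows from (i), (ii) and (4.6), because $\Psi(L)\to0$. ∎

**Proof of Lemma 4.4.** By scaling, assume $\tau=1$. Put $h=\hat\theta-\theta$ and $b=\eta^{-1/2}$. Comparing the criterion (2.2) at $\hat\theta$ and at $\theta$ gives

$$|h|^2+b|Qh|^2\le2\langle h,X\rangle+2b\langle Qh,QX\rangle.$$

In particular, $h$ is square integrable.

Let $Z_t=X_t+(1-EX_t^2)^{1/2}\xi_t$, where the $\xi_t$ are independent standard normal variables, independent of $X$. Each $Z_t$ is standard normal, $Z$ satisfies the same covariance bound as $X$, and $E\langle h,X\rangle=E\langle h,Z\rangle$. Therefore

$$E|h|^2+\tfrac b2E|Qh|^2\le2E\langle h,Z\rangle+2b\eta K.\tag{4.7}$$

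We shall split $Z$ into a vector of small $\ell^1$ norm and a vector with summable correlations. Let $k_0=\lfloor1/\alpha\rfloor$, and define $T\ge1$ by $e^{T^2}=\eta^{-1/4}$. Choose polynomials $p_0,\dots,p_{k_0}$ with $\int_{-1}^1p_j(x)x^l\,dx=I(j=l)$ for $0\le j,l\le k_0$. With $\varphi$ the standard normal density, put

$$q(x)=\frac{I(|x|\le T)}{\varphi(x)}\sum_{j=1}^{k_0}E(Z_0^{j+1})\,T^{-j-1}p_j(x/T).$$

Then

$$E|q(Z_0)|\le C/T,\qquad\|q\|_\infty^2\le Ce^{T^2},\qquad E\{q(Z_0)Z_0^l\}=EZ_0^{l+1}\quad(0\le l\le k_0).$$

The last identities show that the Hermite expansion of $x-q(x)$ has no terms of degree $k_0$ or less.

Put $\zeta_t=Z_t-q(Z_t)$. As in Breuer and Major (1983), Mehler's formula gives

$$|E\zeta_t\zeta_u|\le Ce^{T^2}(1+|t-u|)^{-\alpha(k_0+1)}.$$

Since $\alpha(k_0+1)>1$, the covariance matrix of the centered vector $\zeta$ has operator norm at most $Ce^{T^2}$. Consequently

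$$E|P\zeta|^2\le Ce^{T^2}\eta K,\qquad E|\zeta|^2\le Ce^{T^2}K.\tag{4.8}$$

Both $\theta$ and $\hat\theta$ lie in $\Theta$, so $|h_t|>2\delta$ for at most $2\eta K$ indices. Hence

$$\langle h,Z\rangle\le2\delta\sum_t|q(Z_t)|+|h|\sqrt{2\eta K}\,\|q\|_\infty+|h|\,|P\zeta|+|Qh|\,|\zeta|.$$

It follows that

$$2\langle h,Z\rangle\le4\delta\sum_t|q(Z_t)|+\tfrac12|h|^2+8\eta K\|q\|_\infty^2+4|P\zeta|^2+\tfrac b2|Qh|^2+\tfrac2b|\zeta|^2.$$

Substituting in (4.7) and using (4.8), we obtain

$$E|h|^2\le CK\big\{\delta/T+e^{T^2}(\eta+b^{-1})+b\eta\big\}\le CK(\delta/T+\eta^{1/4}).$$

This proves the lemma. ∎

## 5 Proofs of Theorems 3.2 and 3.3

Fix a smooth even function $\omega$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\omega_0(x)=\omega(x)-\omega(2x)$. Then $\omega_0$ is supported in $1/2\le|x|\le2$, and $\sum_{j\ge0}\omega_0(2^j\lambda)=\omega(\lambda)$ for $\lambda\ne0$. For $\alpha<1$ and $c_\alpha=C_0/\{2\Gamma(\alpha)\cos(\pi\alpha/2)\}$, the Fourier transform of a power gives

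$$\int c_\alpha|\lambda|^{\alpha-1}\omega(\lambda)e^{\mathrm ik\lambda}\,d\lambda=C_0k^{-\alpha}+O(k^{-2}).\tag{5.1}$$

The next lemma makes holes in this spectral density without changing its covariance asymptotics. It also provides a filter supported in the holes. We prove it at the end of the paper.

**Lemma 5.1** *Let $0<\alpha<\beta<1$, $a>0$ and $T_j=2^{aj}$. There are nonnegative smooth functions $S,S^*$ on $(0,\infty)$, with $SS^*\equiv0$, that have the following properties.*

*(a) For every nonnegative even trigonometric polynomial $f_1$, the function*

$$f(\lambda)=c_\alpha|\lambda|^{\alpha-1}\omega(\lambda)S(|\lambda|)+f_1(\lambda)$$

*is a spectral density with covariance $C_0k^{-\alpha}+O(k^{-\alpha-c})$.*

*(b) We have $S^*(\lambda)\le C\lambda^{-a}$ on $(0,\pi]$. For all $\epsilon>0$ and $l\ge0$ there is a constant $C$ such that, for all $j\ge0$ and $k\in\mathbb Z$,*

$$\Big|\int\omega_0(2^j\lambda)\big(S^*(|\lambda|)-1\big)e^{\mathrm ik\lambda}\,d\lambda\Big|\le C2^{-j}T_j^{\beta-1+\epsilon}\Big(1+\frac{|k|}{2^jT_j}\Big)^{-l}.$$

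*(c) If $\beta<1/2$ and $u\ge1$, the set $\{0<z\le u:S(z^{-1/a})\ne0\}$ is covered by at most $Cu^{2\beta}$ intervals of length $2$.*

**Proof of Theorem 3.2(i).** The upper bound is (4.6). For the lower bound, choose a power of two $K\asymp K_n\ell_n^{-1/(2s+\alpha)}$ and put $m=n/K$. Let $\nu$ be the restriction of $\mu$ to $[-1/m,1/m]$. Its mass is $w\asymp v(m)$, and $\nu\le2F_m\mu$.

By (4.1), the Fourier coefficients $r_m(k)=m^{-2}\sum_{j,j'\le m}r(k+j-j')$ of $F_m\mu$ satisfy $|r_m(k)|\le Cv(m)(1+|k|/m)^{-\alpha}$. Therefore

$$\begin{aligned}\frac{w^2}D&\le4\iint F_n(\lambda-\lambda')F_m(\lambda)F_m(\lambda')\,\mu(d\lambda)\,\mu(d\lambda')\\&\le\frac4n\sum_{|k|<n}r_m(k)^2\le\frac{Cv(m)^2}K\sum_{t=1}^Kt^{-2\alpha}.\end{aligned}$$

Thus $K/D$ is $O(1)$, $O(\log n)$ or $O(n)$ in the three ranges of $\alpha$. In each case $\log(2+K/D)\le C\ell_n$. Both $v(m)$ and $K^{-2s}/\ell_n$ have order $\rho_n\ell_n^{-\alpha/(2s+\alpha)}$, so Lemma 4.3 proves (3.1). ∎

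**Proof of Theorem 3.2(ii).** Apply Lemma 5.1 with $\alpha<\beta<1/2$, $a=\alpha/(2N)$ and $f_1=1$. Put $T=\lambda_n^{-a}=K_n^{s/N}\le K_n$. By Theorem 3.1(i), it suffices to prove $M$-thinness for $M=n^{c}$ with a small $c>0$.

By (4.2), the frequencies $|\lambda|\le\lambda_nM^{-2/\alpha}$ carry mass at most $C\rho_nM^{-2}$. The term $f_1$ gives $[-M\lambda_n,M\lambda_n]$ mass $2M\lambda_n\le\rho_nM^{-2}$. Together these masses are less than $\rho_n/M$.

For the remaining frequencies in $[-M\lambda_n,M\lambda_n]$, we have $z=|\lambda|^{-a}\le TM^{2a/\alpha}$. Within this range, an interval of length $2$ in $z$ corresponds to two intervals in $\lambda$, each of length at most $C(M\lambda_n)^{1+a}$. They are covered by $CM^{1+a}K_n/T$ cells. By Lemma 5.1(c), the part of this range on which $S\ne0$ is covered by at most

$$CK_nT^{2\beta-1}M^{1+a+2a/\alpha}$$

cells. This is at most $K_n/M$ if $c$ is small. ∎

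**Proof of Theorem 3.2(iii).** We use Spencer's (1985) theorem: for a square matrix of order $m$ with entries in $[-1,1]$, some sign vector has an image of supremum norm at most $C\sqrt m$. It implies that every set $\mathcal I\subset\{0,\dots,m-1\}$ admits signs $\xi_k$ with

$$\sup_t\Big|\sum_{k\in\mathcal I}\xi_ke^{\mathrm ikt}\Big|\le C\sqrt m.\tag{5.2}$$

To see this, apply the theorem to the real and imaginary parts at $8m$ equispaced points, padding the matrix with zero columns. Bernstein's inequality extends the bound to all $t$.

For a large $n$, put

$$d=\lfloor\log_4K_n\rfloor,\qquad b_n=d^{-1/4},\qquad M=b_n^{-1/3},\qquad x_n=M\lambda_n.$$

Define a step function $u_d$ on $(0,1]$. It vanishes on $(0,2^{-d}]$. On every other dyadic interval of length $2^{-d}$, it equals the largest multiple of $b_n$ not exceeding the infimum of $x^{-1/2}$ there. Then

$$0\le u_d(x)\le x^{-1/2},\qquad\int_0^1(x^{-1/2}-u_d(x))\,dx\le b_n+3\cdot2^{-d/2}\le Cb_n.\tag{5.3}$$

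For $d\le i<2d$, let $u_{i+1}=u_i+b_n\sum_I\xi_Ih_I$. The sum is over the dyadic intervals $I$ of length $2^{-i}$ on which $u_i>0$. The function $h_I$ equals $1$ and $-1$ on the two halves of $I$ and vanishes elsewhere. The signs are chosen by (5.2) with $m=2^i$.

Under Lebesgue measure, $u_i/b_n$ is a simple random walk stopped at zero. Started from $z$, such a walk survives $d$ steps with probability at most $Cz/\sqrt d$. Hence

$$\operatorname{Leb}\{u_{2d}>0\}\le\frac C{b_n\sqrt d}=Cb_n.\tag{5.4}$$

The Fourier transform of $h_I$ has modulus at most $C2^{-i}\min(1,2^i/|t|)$, and the $h_I$ of one generation are translates of each other. By (5.2), the difference $\Delta=u_{2d}-u_d$ satisfies

$$\Big|\int_0^1\Delta(x)e^{\mathrm itx}\,dx\Big|\le Cb_n\sum_i2^{-i/2}\min(1,2^i/|t|)\le Cb_n|t|^{-1/2}.$$

Put $f_n(\lambda)=c_\alpha x_n^{-1/2}\Delta(|\lambda|/x_n)$, with $\Delta=0$ outside $(0,1]$. This function has integral zero and is supported in $2^{-d}x_n\le|\lambda|\le x_n$. Its $k$-th Fourier coefficient is at most $Cb_nk^{-1/2}$ in modulus. For fixed $n$ it is also $O(1/k)$, since $f_n$ is a step function.

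Choose an infinite set $\mathcal N$ of sample sizes so sparse that these frequency ranges are disjoint subsets of $[-1,1]$ and $\sum_{n\in\mathcal N}b_n<\infty$. Define

$$f(\lambda)=1+c_\alpha|\lambda|^{-1/2}\omega(\lambda)+\sum_{n\in\mathcal N}f_n(\lambda).$$

By (5.3), $f\ge1$. The series converges in $L^1$, because its terms have integral zero, disjoint supports, and negative parts bounded by $c_\alpha|\lambda|^{-1/2}$. By (5.1) and dominated convergence over $\mathcal N$, we get $k^{1/2}r(k)\to C_0$.

Now let $n\in\mathcal N$ be large. The set $\{\lambda:0<|\lambda|\le x_n,\ u_{2d}(|\lambda|/x_n)>0\}$ consists of intervals of length $4^{-d}x_n\ge1/n$. By (5.4), it is covered by $Cb_nnx_n=CK_nM^{-2}$ cells.

The later terms of the series are supported in $|\lambda|<2^{-d}x_n$ and have integral zero. So by (5.3), the rest of $[-x_n,x_n]$ has mass at most

$$Cb_nx_n^{1/2}+2x_n=CM^{-5/2}\rho_n+2M\rho_n^2\le\rho_n/M.$$

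Thus $\mu$ is $M$-thin at $n$. Since $\log M\asymp\log\log n$, Theorem 3.1(i) completes the proof. ∎

**Proof of Theorem 3.3.** We use two standard facts about Besov spaces (Triebel 1983). Norms $\|\cdot\|_p$ are now taken on $\mathbb R$.

First, if $K\ge1$ and $\|g^{(l)}\|_p\le bK^l$ for $0\le l\le\lfloor s\rfloor+1$, then the $B^s_{p,\infty}$ norm of $g$ is at most $CbK^s$.

Second, a function in the Besov ball is a sum $\sum_{l\ge0}g_l$, where $g_l$ has spectrum in $[-2^l,2^l]$ and $\|g_l\|_p\le C2^{-ls}$. The inequalities of Nikolskii and Plancherel–Pólya give

$$\|g_l\|_\infty\le C2^{-l(s-1/p)},\qquad\|(g_l(k/n))_{k\in\mathbb Z}\|_{\ell^p}\le C(n+2^l)^{1/p}2^{-ls}.\tag{5.5}$$

For a given $t>0$, we always choose powers of two $m$ and $K=n/m$ with

$$m^{-\alpha}\asymp K^{-2t}\asymp n^{-e(t)}.$$

*Lower bound in (i).* Take $t=s-\min(\alpha,1/p)$. Put $\nu(d\lambda)=\omega(m\lambda)\mu(d\lambda)$, which has mass $w\asymp m^{-\alpha}$, and

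$$G(x)=w^{-1/2}\int e^{\mathrm in\lambda(x-1/2)}\,\nu(d\lambda).$$

Then $G$ is real and $G(1/2)=w^{1/2}$. Since $\nu\le\mu$, the Cauchy–Schwarz inequality gives $(\sum_jz_jG(j/n))^2\le\operatorname{Var}(\sum_jz_j\varepsilon_j)$ for all $z\in\mathbb R^n$. So the laws of the data under $0$ and under $cG$ have Kullback–Leibler divergence at most $c^2/2$.

The $k$-th Fourier coefficient of $\lambda\mapsto(m\lambda)^l\omega(m\lambda)e^{\mathrm iu\lambda}$ has modulus at most $Cm^{-1}(1+|u-k|/m)^{-3}$. Hence (4.1) gives

$$|G^{(l)}(x)|\le Cw^{1/2}K^l(1+K|x-1/2|)^{-\alpha}.\tag{5.6}$$

Multiply $G$ by a fixed smooth compactly supported function equal to $1$ on $[0,1]$. If $\alpha p\ne1$, the product has Besov norm at most $Cw^{1/2}K^{s-\min(\alpha,1/p)}\le C$. If $\alpha p=1$, there is an extra factor $(\log n)^{1/p}$. After scaling the product into the ball, Le Cam's two-point bound (Tsybakov 2009, Chapter 2) gives the asserted lower bound.

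If $\mu(d\lambda)\ge c|\lambda|^{\alpha-1}d\lambda$ near zero, take instead $t=s-1/p$ and $\nu(d\lambda)=cm^{1-\alpha}\omega(m\lambda)\,d\lambda$. Then (5.6) holds with any power in place of $\alpha$. The same argument gives $R_n^0\ge cn^{-e(s-1/p)}$.

*Upper bound in (i).* To a smooth even function $H(\lambda)=\sum_kh_ke^{\mathrm ik\lambda}$ associate the estimator $\sum_{|k|<n/2}h_kY_{n/2+k}$. The filters used below satisfy $\sum_{|k|\ge n/2}|h_k|=O(1/n)$. We may therefore analyze the sum over all $k\in\mathbb Z$, using the bounded extension of $g$ to $\mathbb R$. Its variance is $\int H^2\,d\mu$.

The filter $H(\lambda)=\omega(m\lambda)$ has variance at most $Cm^{-\alpha}$. Its coefficients are bounded in $\ell^1$, and it reproduces $g_l$ for $2^l\le n/(2m)$. By (5.5), its bias is at most

$$C(n/m)^{-(s-1/p)}.\tag{5.7}$$

Taking $t=s-1/p$ proves the upper bound.

*Proof of (ii).* Take $t=s-\alpha$. Then $t>\alpha/2$, so $K<m$ for large $n$. Let $\epsilon>0$ satisfy $\alpha+2\epsilon<1/p$. Apply Lemma 5.1 with

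$$\beta=\alpha+\epsilon,\qquad a=(1-\epsilon)\frac\alpha{2t},\qquad f_1(\lambda)=|1-e^{\mathrm i\lambda}|^{2d},$$

where $d$ is a large integer. Note that $m^a\asymp K^{1-\epsilon}$. Use the filter

$$\begin{aligned}H(\lambda)&=\omega(m\lambda)+\{\omega(K\lambda)-\omega(m\lambda)\}S^*(|\lambda|)\\&=\omega(K\lambda)+\sum_{K\le2^j<m}\omega_0(2^j\lambda)\big(S^*(|\lambda|)-1\big).\end{aligned}\tag{5.8}$$

In this sum $2^jT_j\le CnK^{-\epsilon}$, so Lemma 5.1(b) gives the required bound on the tail of $(h_k)$.

Since $SS^*=0$, the first line of (5.8) gives $H^2S=\omega(m\lambda)^2S$. Also $|H(\lambda)|\le C|\lambda|^{-a}$, and $H$ vanishes for $|\lambda|>2/K$. For large $d$, the variance is therefore at most

$$\mu([-2/m,2/m])+CK^{-2(d-a)}\le Cm^{-\alpha}.$$

For the bias we use the second line of (5.8). By (5.7), the term $\omega(K\lambda)$ has bias at most $Cm^{-(s-1/p)}\le Cm^{-\alpha/2}$.

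Let $p'$ be conjugate to $p$. By Lemma 5.1(b), the coefficients of the $j$-th summand have $\ell^{p'}$ norm at most $C2^{-j/p}T_j^{\beta+\epsilon-1/p}$. This summand annihilates $g_l$ when $2^l\le n2^{-j}/4$. By Hölder's inequality and (5.5), its contribution to the bias is at most

$$C(n2^{-j})^{1/p-s}\,2^{-aj(1/p-\beta-\epsilon)}.$$

These bounds increase geometrically in $j$, because

$$a(1/p-\beta-\epsilon)<\frac\alpha2\cdot\frac{1/p-\alpha}{s-\alpha}<\frac\alpha2\le s-\frac1p.$$

Their sum is thus at most $CK^{1/p-s-(1-\epsilon)(1/p-\beta-\epsilon)}\le CK^{-t+3\epsilon}$. The risk is at most $Cn^{-e(t)+6\epsilon}$. As $\epsilon$ can be taken arbitrarily small, (ii) follows. ∎

It remains to construct the functions $S$ and $S^*$.

**Proof of Lemma 5.1.** Put $b=|1-2\beta|<1$ and $\kappa(z)=(1+z^2)^{-b/2}$. Let $\mathcal P$ be a Poisson process on $\mathbb R$ with intensity $\kappa$. Let $\chi$ be a smooth probability density supported in $[-1,1]$. Define

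$$U(z)=\frac{\sum_{x\in\mathcal P}\chi(z-x)}{(\chi*\kappa)(z)},\qquad V(z)=e^{(\omega*\kappa)(z)}\prod_{x\in\mathcal P}\big(1-\omega(z-x)\big).$$

These functions are smooth and nonnegative, with $EU=EV=1$ and $UV\equiv0$. Their values and derivatives at $z$ depend only on the points of $\mathcal P$ in $[z-2,z+2]$. The number $N_z$ of these points is Poisson with mean of order $\kappa(z)\le1$.

Each fixed derivative of $U-1$, including that of order zero, is bounded by $1+CN_z/\kappa(z)$. The corresponding derivative of $V-1$ is $O(\kappa(z))$ if $N_z=0$, and is bounded by a polynomial in $N_z$ otherwise. Hence, for $l\ge0$ and $d\ge2$,

$$E|(U-1)^{(l)}(z)|^d\le C\kappa(z)^{1-d},\qquad E|(V-1)^{(l)}(z)|^d\le C\kappa(z).\tag{5.9}$$

Fix a smooth function $w$ supported in $[1/2,2]$. Write $T=T_j$ and $\kappa_j=T^{-b}$, and put

$$U_j(t)=\int w(x)\big(U(Tx^{-a})-1\big)e^{\mathrm itx}\,dx.$$

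Define $V_j$ in the same way. Cut $[1/2,2]$ into $O(T)$ consecutive intervals of length $C/T$, the last possibly shorter. If $C$ is large, the integrals over the odd-numbered intervals are independent and centered, and so are those over the even-numbered ones.

Rosenthal's (1970) inequality states that independent centered variables satisfy $E|\sum\xi_k|^d\le C\{(\sum E|\xi_k|^2)^{d/2}+\sum E|\xi_k|^d\}$. Since $\kappa_jT\ge1$, it gives, with (5.9),

$$E|U_j(t)|^d\le C\big\{(\kappa_jT)^{-d/2}+(\kappa_jT)^{1-d}\big\}\le CT^{d(b-1)/2},$$

$$E|V_j(t)|^d\le CT^{-d}\big\{(\kappa_jT)^{d/2}+\kappa_jT\big\}\le CT^{-d(b+1)/2}.$$

Integrating by parts $l$ times first, we see that the same bounds hold for $(t/T)^lU_j(t)$ and $(t/T)^lV_j(t)$. All these bounds also hold for $U_j'$ and $V_j'$, on replacing $w(x)$ by $xw(x)$.

On a unit interval, $\sup|U_j|\le\int(|U_j|+|U_j'|)$. Sum the $d$-th powers over unit intervals, using the moment bounds with $l+1$ in place of $l$. This gives

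$$E\sup_t\big\{(1+|t|/T)^l|U_j(t)|\big\}^d\le CT^{1+d(b-1)/2},$$

and the analogous bound for $V_j$. Take $d>1/\epsilon$. By Markov's inequality and the Borel–Cantelli lemma, almost surely there is a finite $C$ such that, for all $j$ and $t$,

$$\begin{aligned}|U_j(t)|&\le CT_j^{(b-1)/2+\epsilon}(1+|t|/T_j)^{-l},\\|V_j(t)|&\le CT_j^{-(b+1)/2+\epsilon}(1+|t|/T_j)^{-l}.\end{aligned}\tag{5.10}$$

By the strong law of large numbers, almost surely $\mathcal P$ also has $O(u^{1-b})$ points in $[-1,u+1]$ as $u\to\infty$.

Fix a realization that satisfies this counting bound and (5.10), for all rational $\epsilon>0$, all integers $l\ge0$, and the two weights $\omega_0(x)$ and $x^{\alpha-1}\omega_0(x)$ on $x>0$. Define

$$\big(S(\lambda),S^*(\lambda)\big)=\begin{cases}\big(U(\lambda^{-a}),V(\lambda^{-a})\big),&\beta\le1/2,\\ \big(V(\lambda^{-a}),U(\lambda^{-a})\big),&\beta>1/2.\end{cases}$$

In both cases the exponent of $T_j$ in (5.10) is $-\beta+\epsilon$ for $S$ and $\beta-1+\epsilon$ for $S^*$.

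The counting bound gives (c). It also gives $U(z)\le C(1+z)$ for $z>0$, while $V$ is bounded. Together with (5.10) and a change of variables, this proves (b).

For (a), take $\epsilon<\beta-\alpha$ and put $c=a(\beta-\alpha-\epsilon)/(1+a)\in(0,1)$. By (5.10) at $t=0$ and summation over $j$, the function $f$ is integrable. For large $k$, its Fourier coefficient differs from (5.1) by at most

$$C\sum_{j\ge0}2^{-j\alpha}T_j^{-\beta+\epsilon}\Big(1+\frac k{2^jT_j}\Big)^{-2}=C\sum_{j\ge0}(2^jT_j)^{-\alpha-c}\Big(1+\frac k{2^jT_j}\Big)^{-2}\le Ck^{-\alpha-c}.$$

This proves (a) and completes the proof of the lemma. ∎
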